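# Adversarial Reweighting with Exact Gap Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted regression can be made robust by letting an adversary perturb a doubly non-negative matrix that encodes the sample weights. Le, Nguyen, Yamada, Blanchet and Nguyen showed that over a log-determinant or a Bures-Wasserstein ball, the worst-case matrix is unique and is determined by a univariate convex problem. We give one short, self-contained proof of both forms of this theorem. In each case, the gap between the univariate objective and the Lagrangian is a positive multiple of the same divergence, evaluated at another pair of matrices. Optimality and uniqueness then follow without a duality theorem, a compactness argument or matrix differentiation. The proof also repairs a step in the original argument and determines exactly when the Bures-Wasserstein statement holds for a singular nominal matrix.

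## 1 Introduction

Consider $N$ samples $(\widehat z_i,\widehat x_i,\widehat y_i)$, a loss $\ell$ and a weighting function $\omega\ge0$. Weighted regression selects a parameter by solving

$$
\min_\beta\ \sum_{i=1}^N \omega(\widehat z_i)\,\ell(\beta,\widehat x_i,\widehat y_i). \tag{1}
$$

**Example 1.1 (Kernel weights).** With the squared loss and $\omega(\widehat z_i)=K(z_0,\widehat z_i)$, problem (1) yields the Nadaraya-Watson estimate at $z_0$. The weights lie in the first row of the Gram matrix of $z_0,\widehat z_1,\dots,\widehat z_N$. For a Gaussian kernel $K$, this matrix is *doubly non-negative*, that is, positive semidefinite with non-negative entries.

Le et al. [7] let such a matrix range over a divergence ball and minimize the worst-case loss. Their main result is a representation of the worst-case matrix, stated once for the log-determinant divergence and once for the Bures-Wasserstein divergence [7, Theorems 3.2 and 4.2]. For the first, they prove that the ball is compact, compute the support function of the positive definite cone, invoke strong duality, exclude a zero multiplier, solve a matrix first-order condition and invoke dual attainment. For the second, they import the solution of the relaxed problem from [9, Proposition A.4], which is also a duality result.

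The same optimization problems, without the entrywise constraint, arise in risk measurement and in control. The arguments in [8] and [10, Appendix D.2.2] start from a dual formula and check that a candidate matrix attains the dual value. Recent work [6] gives worst-case covariances for positive semidefinite cost matrices, whereas the cost matrix here is indefinite.

Our ingredients are classical. Certifying optimality by maximizing a Lagrangian is Everett's sufficiency principle [5]. The log-determinant identity below is an instance of the three-point identity for Bregman divergences [3], and a Gaussian case of the exponential tilting identity for relative entropy [4]. The Bures-Wasserstein identity rests on the invariance of fidelity under opposite congruences [11], and the inequality it implies is one half of Alberti's variational formula [1], [2, Theorem 2]. The use of a Neumann series for non-negativity is taken from [7].

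**Contributions.** We combine these ingredients so that optimality and uniqueness come from the defining property of a divergence.

- We prove both representation theorems from one gap identity each and the intermediate value theorem. Beyond this, only elementary linear algebra is used, and no result cited above is assumed.
- We correct the non-negativity argument for the log-determinant divergence, which in [7] is applied to a matrix that can have negative entries. We also cover singular nominal matrices in the Bures-Wasserstein case, under a condition that is necessary and sufficient.

**Organization of the paper.** Section 2 reduces the representation to three conditions. Sections 3 and 4 state the two theorems and their gap identities. Appendix A contains the complete proofs.

**Notations.** Matrices are real and of order $N+1$, with indices $0,\dots,N$, and $e_0$ is the coordinate vector of index $0$. We write $\mathbb S_+$ and $\mathbb S_{++}$ for the symmetric positive semidefinite and positive definite matrices. The relation $A\succ B$ means $A-B\in\mathbb S_{++}$, while $A\ge0$ is entrywise. Finally, $\langle A,B\rangle=\operatorname{Tr}[A^\top B]$ and $\|A\|_F^2=\langle A,A\rangle$.

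## 2 A Verification Framework with Doubly Non-negative Matrices

Following [7], collect the losses in

$$
v=\big(0,\ell(\beta,\widehat x_1,\widehat y_1),\dots,\ell(\beta,\widehat x_N,\widehat y_N)\big)^\top,\qquad V=V(\beta)=e_0v^\top+ve_0^\top .
$$

If a symmetric nominal matrix $\widehat\Omega$ has $\widehat\Omega_{0i}=\omega(\widehat z_i)$ for $i\ge 1$, then $\langle\widehat\Omega,V\rangle$ is twice the objective of (1). The following assumption is in force throughout.

**Assumption 2.1 (Standing conditions).**

(i) The loss $\ell$ is non-negative, and convex in $\beta$.

(ii) The matrix $\widehat\Omega$ is doubly non-negative.

This is weaker than [7, Assumption 2.1], which also requires $\ell$ to be continuously differentiable and $\widehat\Omega$ to be positive definite.

**Definition 2.2 (Divergence).** A divergence on $\mathcal C\subseteq\mathbb S_+$ is a function $\varphi:\mathcal C\times\mathcal C\to[0,\infty)$ such that $\varphi(A,B)=0$ if and only if $A=B$.

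For $\widehat\Omega\in\mathcal C$ and $\rho>0$, the uncertainty set and the worst-case loss are

$$
\mathcal U_{\varphi,\rho}=\{\Omega\in\mathcal C:\ \Omega\ge0,\ \varphi(\Omega,\widehat\Omega)\le\rho\},\qquad
F_{\varphi,\rho}(\beta)=\sup_{\Omega\in\mathcal U_{\varphi,\rho}}\langle\Omega,V(\beta)\rangle. \tag{2}
$$

The function $F_{\varphi,\rho}$ is convex, being a supremum of the convex functions $2\sum_{i=1}^N\Omega_{0i}\,\ell(\cdot,\widehat x_i,\widehat y_i)$. From now on $\beta$ is fixed. Given a univariate function $g$, define its *gap* by

$$
G(\Omega,\gamma)=g(\gamma)-\langle\Omega,V\rangle-\gamma\big(\rho-\varphi(\Omega,\widehat\Omega)\big). \tag{3}
$$

**Lemma 2.3 (Verification).** *Let $\lambda>0$, and let $g(\gamma)\in\mathbb R$ and $\Omega_\gamma\in\mathcal C$ be given for each $\gamma>\lambda$. Suppose that*

*(a) $G(\Omega,\gamma)\ge0$ for all $\Omega\in\mathcal C$ and $\gamma>\lambda$, with equality if and only if $\Omega=\Omega_\gamma$;*

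*(b) the equation $\varphi(\Omega_\gamma,\widehat\Omega)=\rho$ has exactly one solution $\gamma^\star>\lambda$;*

*(c) the matrix $\Omega^\star=\Omega_{\gamma^\star}$ satisfies $\Omega^\star\ge0$.*

*Then $g$ is convex with unique minimizer $\gamma^\star$, the matrix $\Omega^\star$ is the unique maximizer in (2), and $F_{\varphi,\rho}(\beta)=\langle\Omega^\star,V\rangle=g(\gamma^\star)$.*

For both divergences, the next lemma supplies $\lambda$ and condition (c).

**Lemma 2.4 (Non-negative resolvent).** *Let $V\ne0$, and let $S\in\mathbb S_{++}$ satisfy $S\ge0$. Then $SV$ has real eigenvalues, its largest eigenvalue $\lambda$ is positive, and $(I-SV/\gamma)^{-1}\ge0$ for all $\gamma>\lambda$.*

## 3 Worst-Case Weights using the Log-Determinant Divergence

**Definition 3.1 (Log-determinant divergence).** For $A,B\in\mathcal C=\mathbb S_{++}$, let

$$
\mathbb D(A,B)=\operatorname{Tr}[AB^{-1}]-\log\det(AB^{-1})-(N+1).
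$$

If $s_j>0$ are the eigenvalues of $B^{-1/2}AB^{-1/2}$, then $\mathbb D(A,B)=\sum_j(s_j-1-\log s_j)$. Each term is non-negative and vanishes exactly when $s_j=1$, so $\mathbb D$ is a divergence.

**Theorem 3.2 (Primal representation; [7, Theorem 3.2]).** *Let $\widehat\Omega\in\mathbb S_{++}$ and $\rho>0$. Then $F_{\mathbb D,\rho}$ is convex. If $V=V(\beta)\ne0$, the function*

$$
g(\gamma)=\gamma\rho-\gamma\log\det\big(I-\gamma^{-1}\widehat\Omega^{1/2}V\widehat\Omega^{1/2}\big)
$$

*is convex on $\{\gamma:\gamma I\succ\widehat\Omega^{1/2}V\widehat\Omega^{1/2}\}$ and has a unique minimizer $\gamma^\star$ there. Set*

$$
\Omega_\gamma=\widehat\Omega^{1/2}\big[I-\gamma^{-1}\widehat\Omega^{1/2}V\widehat\Omega^{1/2}\big]^{-1}\widehat\Omega^{1/2}.
$$

*Then $\Omega^\star=\Omega_{\gamma^\star}$ is doubly non-negative, it is the unique maximizer in (2), and $F_{\mathbb D,\rho}(\beta)=\langle\Omega^\star,V\rangle=g(\gamma^\star)$.*

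**Sketch of Proof of Theorem 3.2.** Up to a constant, subtracting $\langle\cdot,V\rangle/\gamma$ from $\mathbb D(\cdot,\widehat\Omega)$ only moves the center of the divergence.

**Proposition 3.3 (Gap identity for $\mathbb D$).** *In the setting of Theorem 3.2, every $\Omega\in\mathbb S_{++}$ and every $\gamma$ in the domain of $g$ satisfy*

$$
G(\Omega,\gamma)=\gamma\,\mathbb D(\Omega,\Omega_\gamma).
$$

This gives condition (a). Condition (b) holds because $\mathbb D(\Omega_\gamma,\widehat\Omega)$ decreases from $\infty$ to $0$, and (c) follows from Lemma 2.4 with $S=\widehat\Omega$. The details are in Appendix A.2.

## 4 Worst-Case Weights using the Bures-Wasserstein Divergence

**Definition 4.1 (Bures-Wasserstein divergence).** For $A,B\in\mathcal C=\mathbb S_+$, let

$$
\mathbb W(A,B)=\operatorname{Tr}[A]+\operatorname{Tr}[B]-2\operatorname{Tr}\big[(B^{1/2}AB^{1/2})^{1/2}\big].
$$

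We recall the standard reason that $\mathbb W$ is a divergence [2, Theorem 1]. The polar decomposition gives an orthogonal $Q$ with $B^{1/2}A^{1/2}Q=(B^{1/2}AB^{1/2})^{1/2}$. Hence $\mathbb W(A,B)=\|A^{1/2}Q-B^{1/2}\|_F^2\ge0$, and equality forces $A=(A^{1/2}Q)(A^{1/2}Q)^\top=B$. Conversely, $\mathbb W(A,A)=0$.

**Theorem 4.2 (Primal representation; cf. [7, Theorem 4.2]).** *Let $\widehat\Omega\in\mathbb S_+$ and $\rho>0$. Then $F_{\mathbb W,\rho}$ is convex. If $V=V(\beta)$ satisfies $\widehat\Omega V\ne0$, the function*

$$
g(\gamma)=\gamma\big(\rho-\operatorname{Tr}[\widehat\Omega]\big)+\gamma^2\big\langle(\gamma I-V)^{-1},\widehat\Omega\big\rangle
$$

*is convex on $\{\gamma:\gamma I\succ V\}$ and has a unique minimizer $\gamma^\star$ there. Set*

$$
\Omega_\gamma=\gamma^2(\gamma I-V)^{-1}\widehat\Omega(\gamma I-V)^{-1}.
$$

*Then $\Omega^\star=\Omega_{\gamma^\star}$ is doubly non-negative, it is the unique maximizer in (2), and $F_{\mathbb W,\rho}(\beta)=\langle\Omega^\star,V\rangle=g(\gamma^\star)$.*

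Under the standing assumption of [7], the matrix $\widehat\Omega$ is invertible, so $\widehat\Omega V\neq0$ is exactly their hypothesis $V\ne0$. For singular $\widehat\Omega$ the condition cannot be weakened, because $g$ has no minimizer when it fails (Appendix A.4).

**Sketch of Proof of Theorem 4.2.** The square-root term in $\mathbb W(A,B)$ depends only on the eigenvalues of $AB$. Applying opposite congruences to $A$ and $B$ therefore changes only the two linear terms.

**Proposition 4.3 (Gap identity for $\mathbb W$).** *In the setting of Theorem 4.2, let $\gamma I\succ V$ and $P=I-V/\gamma$. Every $\Omega\in\mathbb S_+$ satisfies*

$$
G(\Omega,\gamma)=\gamma\,\mathbb W\big(P^{1/2}\Omega P^{1/2},\ P^{-1/2}\widehat\Omega P^{-1/2}\big).
$$

This gives condition (a). Condition (b) again follows by monotonicity, and (c) from Lemma 2.4 with $S=I$. The details are in Appendix A.3.

**Concluding Remarks.** Because the gap identities are exact, they also quantify uniqueness. For example, Proposition 3.3 at $\gamma=\gamma^\star$ shows that any feasible $\Omega$ whose loss is within $\varepsilon$ of the worst case satisfies $\mathbb D(\Omega,\Omega^\star)\le\varepsilon/\gamma^\star$.

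## A Proofs and Additional Discussions

### A.1 Proofs of Section 2

*Proof of Lemma 2.3.* By (a), $g$ is the pointwise maximum over $\Omega\in\mathcal C$ of the affine functions $\gamma\mapsto\langle\Omega,V\rangle+\gamma(\rho-\varphi(\Omega,\widehat\Omega))$, so it is convex. By (b) and (c), $\Omega^\star\in\mathcal U_{\varphi,\rho}$. For any $\Omega\in\mathcal U_{\varphi,\rho}$ and $\gamma>\lambda$,

$$
g(\gamma)-\langle\Omega,V\rangle=G(\Omega,\gamma)+\gamma\big(\rho-\varphi(\Omega,\widehat\Omega)\big)
$$

is a sum of two non-negative terms. Both vanish exactly when $\Omega=\Omega_\gamma$ and $\varphi(\Omega_\gamma,\widehat\Omega)=\rho$. Thus $\langle\Omega,V\rangle\le g(\gamma)$, with equality if and only if $(\Omega,\gamma)=(\Omega^\star,\gamma^\star)$. Taking $\gamma=\gamma^\star$ identifies the unique maximizer, and taking $\Omega=\Omega^\star$ identifies the unique minimizer. ∎

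*Proof of Lemma 2.4.* The matrix $SV$ is similar to $S^{1/2}VS^{1/2}$, which is symmetric, non-zero and of rank at most two. So its eigenvalues are real, and one or two of them are non-zero. Their sum $\operatorname{Tr}[SV]$ is non-negative because $SV\ge0$. Hence $\lambda>0$ and all eigenvalues lie in $[-\lambda,\lambda]$. For $\gamma>\lambda$, the series $\sum_{k\ge0}(SV/\gamma)^k$ therefore converges to $(I-SV/\gamma)^{-1}$, and its terms are entrywise non-negative. ∎

### A.2 Proofs of Section 3

Let $\lambda_j$ be the common eigenvalues of the similar matrices $\widehat\Omega V$ and $\widehat\Omega^{1/2}V\widehat\Omega^{1/2}$. The largest, $\lambda$, is positive by Lemma 2.4, and the domain of $g$ is $(\lambda,\infty)$. For $\gamma>\lambda$ put $R_\gamma=(I-\widehat\Omega V/\gamma)^{-1}$. The definitions give $\Omega_\gamma\succ0$ and

$$
\Omega_\gamma^{-1}=\widehat\Omega^{-1}-V/\gamma,\qquad \Omega_\gamma=R_\gamma\widehat\Omega,\qquad g(\gamma)=\gamma\rho+\gamma\log\det R_\gamma. \tag{4}
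$$

*Proof of Proposition 3.3.* By Definition 3.1 and (4),

$$
\mathbb D(\Omega,\Omega_\gamma)-\mathbb D(\Omega,\widehat\Omega)
=\big\langle\Omega,\Omega_\gamma^{-1}-\widehat\Omega^{-1}\big\rangle+\log\det R_\gamma
=\frac{g(\gamma)-\langle\Omega,V\rangle}{\gamma}-\rho .
$$

Multiply by $\gamma$ and compare with (3). ∎

*Proof of Theorem 3.2.* Convexity of $F_{\mathbb D,\rho}$ was shown after (2), so it suffices to check the conditions of Lemma 2.3.

(a) This follows from Proposition 3.3, since $\mathbb D$ is a divergence.

(b) The eigenvalues of $\Omega_\gamma\widehat\Omega^{-1}=R_\gamma$ are $t_j=\gamma/(\gamma-\lambda_j)>0$, so

$$
\mathbb D(\Omega_\gamma,\widehat\Omega)=\sum_j\,(t_j-1-\log t_j). \tag{5}
$$

Terms with $\lambda_j=0$ vanish. Every other $t_j$ tends strictly monotonically to $1$ as $\gamma$ increases, so its term decreases strictly to $0$. The term with $\lambda_j=\lambda$ tends to $\infty$ as $\gamma\downarrow\lambda$. The continuous function (5) therefore takes the value $\rho$ exactly once.

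(c) Lemma 2.4 with $S=\widehat\Omega$ gives $R_\gamma\ge0$, and hence $\Omega_\gamma=R_\gamma\widehat\Omega\ge0$. ∎

### A.3 Proofs of Section 4

Let $\lambda=\|v\|_2>0$. The vectors $u_\pm=(e_0\pm v/\lambda)/\sqrt2$ are orthonormal and $V=\lambda(u_+u_+^\top-u_-u_-^\top)$, so the domain of $g$ is $(\lambda,\infty)$. For $\gamma>\lambda$ we have $P=I-V/\gamma\succ0$ and

$$
\Omega_\gamma=P^{-1}\widehat\Omega P^{-1}\in\mathbb S_+,\qquad g(\gamma)=\gamma\rho+\gamma\big\langle P^{-1}-I,\widehat\Omega\big\rangle. \tag{6}
$$

*Proof of Proposition 4.3.* For square matrices, $XY$ and $YX$ have the same characteristic polynomial. Hence, for any $A,B\in\mathbb S_+$, the trace of $(B^{1/2}AB^{1/2})^{1/2}$ is the sum of the square roots of the eigenvalues of $AB$.

Take $A=P^{1/2}\Omega P^{1/2}$ and $B=P^{-1/2}\widehat\Omega P^{-1/2}$. Then $AB=P^{1/2}(\Omega\widehat\Omega)P^{-1/2}$ is similar to $\Omega\widehat\Omega$. The square-root terms thus cancel in the following difference, and (6) gives

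$$
\mathbb W(A,B)-\mathbb W(\Omega,\widehat\Omega)
=\langle P-I,\Omega\rangle+\big\langle P^{-1}-I,\widehat\Omega\big\rangle
=\frac{g(\gamma)-\langle\Omega,V\rangle}{\gamma}-\rho .
$$

Multiply by $\gamma$ and compare with (3). ∎

*Proof of Theorem 4.2.* As before, it suffices to check the conditions of Lemma 2.3.

(a) The two arguments of the divergence in Proposition 4.3 coincide exactly when $\Omega=P^{-1}\widehat\Omega P^{-1}=\Omega_\gamma$.

(b) The positive semidefinite square root of $\widehat\Omega^{1/2}\Omega_\gamma\widehat\Omega^{1/2}$ is $\widehat\Omega^{1/2}P^{-1}\widehat\Omega^{1/2}$. With $c_\pm=u_\pm^\top\widehat\Omega u_\pm\ge0$, it follows that

$$
\mathbb W(\Omega_\gamma,\widehat\Omega)=\big\langle(P^{-1}-I)^2,\widehat\Omega\big\rangle
=\frac{\lambda^2c_+}{(\gamma-\lambda)^2}+\frac{\lambda^2c_-}{(\gamma+\lambda)^2}. \tag{7}
$$

If $c_+$ were zero, then $\widehat\Omega u_+=0$. The non-negative vectors $\widehat\Omega e_0$ and $\widehat\Omega v$ would then both vanish, contradicting $\widehat\Omega V\ne0$. So $c_+>0$, and (7) decreases continuously and strictly from $\infty$ to $0$. It takes the value $\rho$ exactly once.

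(c) Lemma 2.4 with $S=I$ gives $P^{-1}\ge0$, and hence $\Omega_\gamma=P^{-1}\widehat\Omega P^{-1}\ge0$. ∎

### A.4 Discussions on Assumption 2.1

The following two observations are not needed for the proofs.

**Singular nominal matrices.** Theorem 4.2 of [7] is worded for $\widehat\Omega\in\mathbb S_+$ and $V\ne0$, although that paper assumes $\widehat\Omega\succ0$ throughout. Without definiteness, one can have $V\ne0$ and $\widehat\Omega V=0$, for instance when $\widehat\Omega=0$. In every such case $\widehat\Omega P^{-1}=\widehat\Omega$, so $g(\gamma)=\gamma\rho$, which has no minimizer on $(\lambda,\infty)$. The hypothesis $\widehat\Omega V\ne0$ is therefore necessary.

It is also mild. Since $(\widehat\Omega V)_{0i}=\widehat\Omega_{00}v_i$ for $i\ge1$, it follows from $V\ne0$ whenever $\widehat\Omega_{00}>0$. This holds as soon as one nominal weight is positive.

**Square roots of nominal matrices.** The proof of Theorem 3.2 in [7] asserts that $[I-(\gamma^\star)^{-1}\widehat\Omega^{1/2}V\widehat\Omega^{1/2}]^{-1}\ge0$. This can fail, because $\widehat\Omega\ge0$ does not imply $\widehat\Omega^{1/2}\ge0$. Take

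$$
\widehat\Omega=\begin{bmatrix}26&39&1\\39&118&39\\1&39&26\end{bmatrix},\qquad
\widehat\Omega^{1/2}=\begin{bmatrix}4&3&-1\\3&10&3\\-1&3&4\end{bmatrix},\qquad
v=\begin{bmatrix}0\\1\\0\end{bmatrix}.
$$

The second matrix squares to the first and has leading minors $4$, $31$ and $60$, so it is indeed the positive definite square root. With indices starting at $0$, the $(1,2)$ entry of $\widehat\Omega^{1/2}V\widehat\Omega^{1/2}$ is $3\cdot3+10\cdot(-1)=-1$. The same entry of $[I-\gamma^{-1}\widehat\Omega^{1/2}V\widehat\Omega^{1/2}]^{-1}$ is then $-\gamma^{-1}+O(\gamma^{-2})$, which is negative for large $\gamma$. By (5), every $\gamma>\lambda$ equals $\gamma^\star$ for some radius $\rho>0$.

The conclusion of the theorem is unaffected, since Appendix A.2 expands in powers of the non-negative matrix $\widehat\Omega V$ instead.
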